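# Minimax rates for multiperiod superhedging prices with Markov returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $T$-period superhedging price of a bounded Lipschitz claim from $N$ consecutive returns of $d$ assets. The returns form a stationary Markov chain. Its transition laws have densities bounded below on bounded convex supports, which contain a fixed cube around zero and depend $L$-Lipschitz continuously on the previous return. For a current return in that cube, we determine the minimax risk up to constants independent of both $N$ and $T$. For fixed $T$ the rate is $N^{-1/(d(T+1))}$, although a single transition kernel determines the price. With one asset this is also the rate for a European call. We find the longest horizon at which uniformly consistent pricing is possible; for $L>1$ it is asymptotic to $\sqrt{2\log N/(d\log L)}$. For $L<1$ we also show that the one-period plugin estimator of Obłój and Wiesel is rate optimal, at a rate slower than every power of $N$.

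## 1. Introduction

The superhedging price of a claim is the least capital from which trading covers the claim almost surely. It depends on a model only through its null sets, so to estimate it one has to locate the edge of what can happen. Obłój and Wiesel [9] initiated its estimation from historical returns. In one period, they proved consistency of a plugin estimator for ergodic Markov returns and gave convergence rates for a single asset. In several periods they treated i.i.d. returns. A footnote in [9, Section 7] leaves the Markov case open and points to the adapted empirical measure of Backhoff, Bartl, Beiglböck and Wiesel [1].

There is reason to expect that the number of periods matters little. One kernel determines the prices at all horizons. Moreover, by [1, Theorem 6.1], a Markov process with Lipschitz kernels can be estimated in adapted Wasserstein distance, from independent paths, at a rate whose exponent does not depend on the horizon. We show that no such result holds for superhedging prices, and we find the exact rate.

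To describe the result, suppose that the returns are bounded and that their conditional supports are convex, contain a fixed cube around zero and are $L$-Lipschitz in the previous return. Suppose also that the transition densities are bounded below on these supports and that the current return lies in the cube. Theorem 2.6 states that the minimax risk for bounded Lipschitz claims is, uniformly in $N$ and $T$, of order

$$
1\wedge\max_{1\le t\le T}\ (T+1-t)\,(t+1)\,L^{t/2}\,N^{-1/(d(t+1))}. \tag{1.1}
$$

For fixed $T$ this is $N^{-1/(d(T+1))}$, the nearest-neighbour rate in the space of whole paths. For i.i.d. returns the risk is at most of order $TN^{-1/d}$. If $T$ grows with $N$, uniform consistency breaks down at

$$
T\sim\sqrt{\frac{2\log N}{d\log L}}\ \ (L>1),\qquad
T\sim\frac{\log N}{2d\log\log N}\ \ (L=1),\qquad
T\asymp\frac{e^{\sqrt{2\log(1/L)\log N/d}}}{\sqrt{\log N}}\ \ (L<1).
$$

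The cause is volatility feedback. An extreme return widens the next support, an extreme return in the wider support widens the one after, and so on. A martingale measure can follow such a cascade with probability one, by choosing only the signs at random. The historical series must come close to the edge at every step in order to reveal where the cascade ends. The lower bound therefore needs only independent ARCH(1) assets with uniform innovations, and a slight truncation of them.

The upper bound is attained by a penalised version of the plugin recursion. For $L\ge1$, a step-by-step analysis of this recursion loses factors which grow with $T$. We avoid the loss by moving an optimal martingale slightly inwards, to a random path whose law has bounded density with respect to that of the data.

Several ingredients come from earlier work. Dynamic programming over conditional supports is developed in [2, 3]. Zhang [12] computes superhedges on historically fitted conditional supports, without statistical guarantees. Support boundaries are estimated from independent data in [4, 5]. Our penalty is McShane's Lipschitz envelope [8], our use of bounded densities is inspired by [9, Section 3.2], and the lower bound uses Le Cam's two-point method [11]. Tey, Olicón-Méndez, Lamb and Aihara [10] describe the thin edge of the invariant law of a contracting map with bounded noise, which is the phenomenon behind our case $L<1$.

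The closest minimax results known to us are those of Liu, Tabbara, Sibai and Mallada [6, 7] on reachable sets of deterministic flows in $\mathbb R^n$. There, accuracy $r$ requires about $(e^{\mu T}/r)^n$ independent samples, so the horizon affects the constant. Here it also affects the power of $r$.

Our bounds are minimax: the least favourable kernels depend on $N$, and a particular kernel may be easier. We do not address smoother supports or computational cost.

Section 2 introduces the estimator and states the main result. Section 3 constructs the least favourable markets and treats call options and financial robustness. Section 4 returns to the one-period plugin estimator. The longer proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, $d_H$ for the associated Hausdorff distance, $B_a=[-a,a]^d$, $\mathbf 1=(1,\dots,1)$ and $y_{s:t}=(y_s,\dots,y_t)$. Positions $H$ are row vectors. Unless stated otherwise, $c,C,N_0$ are positive constants depending only on the parameters $d,\rho,R,\kappa,L$ below, and $\asymp$ denotes two-sided bounds with such constants. Results of [9] are numbered as in its arXiv version.

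## 2. Multiperiod estimation

### 2.1. Setup

We work with net returns $X_n=r_n-\mathbf 1$. Fix $0<\rho<R<1$, $0<\kappa\le(2R)^{-d}$, $L>0$ and a current return $x_0\in B_\rho$. Put $E=B_R$.

**Assumption 2.1.** $K$ is a Markov kernel on $E$ whose supports $\Gamma(x)=\operatorname{supp}K(x,\cdot)$ satisfy, for all $x,x'\in E$:

1. $\Gamma(x)$ is convex and contains $B_\rho$;
2. $K(x,dy)\ge\kappa\,1_{\Gamma(x)}(y)\,dy$;
3. $d_H(\Gamma(x),\Gamma(x'))\le L|x-x'|$.

Let $\mathcal K_L$ be the class of these kernels. The first condition is a uniform no-arbitrage condition. The second is a conditional version of the density lower bound in [9, Assumption 3.1]. Together they give Doeblin's condition with constant $\gamma=\kappa(2\rho)^d$, so the chain is uniformly ergodic. We denote its invariant law by $\mathbb P$ and observe a stationary sample $X_1,\dots,X_N$, $N\ge2$.

Let $\mathcal G_T$ consist of the claims $g:E^T\to[0,1]$ which are $1$-Lipschitz in each of their $T$ arguments. The quantity to be estimated is

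$$
\pi_T^K(g)=\inf\Big\{x\in\mathbb R\ \Big|\ \exists H\text{ predictable s.t. }x+\sum_{t=1}^TH_ty_t\ge g(y_{1:T})\ \text{a.s.}\Big\},
$$

where "a.s." refers to the chain started from $y_0=x_0$. A path is *feasible* if $y_s\in\Gamma(y_{s-1})$ at every step. Set

$$
M=1/\rho,\qquad w_t=(1+M)\sum_{j=0}^{T-t}L^j .
$$

The following dynamic programming principle is standard, cf. [2, 3]. We include a proof in the appendix because we need the constants.

**Lemma 2.2.** *Let $K\in\mathcal K_L$ and $g\in\mathcal G_T$. Put $y_0=x_0$, $v_T=g$ and*

$$
v_{t-1}(y_{1:t-1})=\inf_{H\in\mathbb R^d}\ \max_{y\in\Gamma(y_{t-1})}\big[v_t(y_{1:t-1},y)-Hy\big].
$$

*The infimum is attained with $\|H\|_1\le M$. The function $v_t$ takes values in $[0,1]$, is $1$-Lipschitz in each of $y_1,\dots,y_{t-1}$ and is $(w_t-M)$-Lipschitz in $y_t$. Moreover,*

$$
\pi^K_T(g)=v_0=\max\mathbb E[g(Y_{1:T})], \tag{2.1}
$$

*where the maximum is over finitely valued feasible processes with $Y_0=x_0$ and $\mathbb E[Y_t\mid Y_{1:t-1}]=0$.*

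### 2.2. The penalised plugin estimator

We allow every observed transition as a scenario, and discount it by the distance between its starting point and the present state.

**Definition 2.3.** Put $y_0=x_0$, $\hat v_T=g$ and

$$
\hat v_{t-1}(y_{1:t-1})=\min_{\|H\|_1\le M}\ \max_{1\le i<N}\Big[\hat v_t(y_{1:t-1},X_{i+1})-HX_{i+1}-Lw_t|X_i-y_{t-1}|\Big].
$$

The estimator is $\hat\pi_{N,T}(g)=\hat v_0\vee0$. We write $\hat H_t(y_{1:t-1})$ for a Borel choice of minimiser.

The estimator uses $L$ and $\rho$ but needs no bandwidth. Its error is controlled by the distance to the observed transitions,

$$
\Delta(x,y)=\min_{1\le i<N}\big(L|X_i-x|+|X_{i+1}-y|\big).
$$

**Lemma 2.4.** *Almost surely $0\le\hat\pi_{N,T}(g)\le\pi^K_T(g)$ and, for every $y_{1:T}\in E^T$,*

$$
\hat\pi_{N,T}(g)+\sum_{t=1}^T\hat H_t(y_{1:t-1})\,y_t\ \ge\ g(y_{1:T})-\sum_{t=1}^Tw_t\,\Delta(y_{t-1},y_t). \tag{2.2}
$$

*Proof.* Since $w_{t-1}-M=1+Lw_t$, backward induction shows that $\hat v_t$ has the Lipschitz constants stated for $v_t$. Hence, for $\|H\|_1\le M$, both $v_t(y_{1:t-1},y)-Hy$ and $\hat v_t(y_{1:t-1},y)-Hy$ are $w_t$-Lipschitz in $y$.

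Almost surely $X_{i+1}\in\Gamma(X_i)$, so $\Gamma(y_{t-1})$ has a point within $L|X_i-y_{t-1}|$ of $X_{i+1}$. Thus $\hat v_t\le v_t$ implies $\hat v_{t-1}\le v_{t-1}$, which gives the first claim. Choosing the index $i$ that attains $\Delta(y_{t-1},y_t)$ gives

$$
\hat v_{t-1}(y_{1:t-1})\ge\hat v_t(y_{1:t})-\hat H_ty_t-w_t\Delta(y_{t-1},y_t).
$$

Summing over $t$ yields (2.2). ∎

### 2.3. Convergence rates

For $t\ge0$ define

$$
b_t=L^{t/2}N^{-1/(d(t+1))},\qquad \varepsilon_t=(t+1)b_t,\qquad
\Psi(N,T)=\max_{1\le t\le T}(T+1-t)\,\varepsilon_t .
$$

For $L\ge1$ the sequence $\varepsilon_t$ increases. For $L<1$ it has a finite maximum, described by the next lemma.

**Lemma 2.5.** *Let $L<1$ and put*

$$
m_*=\sqrt{\frac{2\log N}{d\log(1/L)}},\qquad \psi_N=m_*L^{m_*},\qquad
\tau=\Big\lfloor m_*-\frac{\log m_*}{\log(1/L)}\Big\rfloor .
$$

*For $N\ge N_0$ we have $1\le\tau\le m_*-1$ and $\sup_t\varepsilon_t\asymp\varepsilon_\tau\asymp L^\tau\asymp\psi_N$. On $0\le t\le\tau$ the sequence $\varepsilon_t$ increases, and $b_t\le L^{t-1/2}/m_*$ and $\varepsilon_t\le L^{t-1/2}$.*

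The lower bound will be attained by a capped cliquet of strangles,

$$
g_T^*(y_{1:T})=1\wedge\sum_{s=1}^T\Big(\frac{\|y_s\|_1}{d}-k\Big)^+,\qquad k=\frac{\rho+R}2,
$$

which belongs to $\mathcal G_T$. We can now state the main result.

**Theorem 2.6.** *For all $N\ge2$ and $T\ge1$,*

$$
\sup_{g\in\mathcal G_T}\ \sup_{K\in\mathcal K_L}\mathbb E_K\big|\hat\pi_{N,T}(g)-\pi_T^K(g)\big|\le C\,\big(1\wedge\Psi(N,T)\big), \tag{2.3}
$$

$$
\inf_{\tilde\pi}\ \sup_{K\in\mathcal K_L}\mathbb E_K\big|\tilde\pi-\pi_T^K(g_T^*)\big|\ge c\,\big(1\wedge\Psi(N,T)\big). \tag{2.4}
$$

*The infimum is over all measurable functions of $X_{1:N}$. The constants depend on neither $N$ nor $T$.*

We prove (2.3) in Appendix A.1 and (2.4) in Section 3. Write $\mathcal R(N,T)$ for the left side of (2.4).

**Corollary 2.7.** *Let $T=T_N$ and $N\to\infty$.*

1. *Put $T_N^*=\sqrt{2\log N/(d\log L)}$ if $L>1$, and $T^*_N=\log N/(2d\log\log N)$ if $L=1$. Then $\mathcal R(N,T_N)\to0$ if $\limsup T_N/T_N^*<1$, and $\liminf\mathcal R(N,T_N)>0$ if $\liminf T_N/T_N^*>1$.*
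2. *If $L<1$, then $\mathcal R(N,T_N)\to0$ if and only if $T_N\psi_N\to0$.*

*Proof.* Note that $\Psi$ increases in $T$. For $L>1$ we have $\varepsilon_t\le L^{(t-T)/2}\varepsilon_T$ for $t\le T$, so $\Psi\asymp\varepsilon_T$. If $T\sim\alpha T_N^*$, then

$$
\log\varepsilon_T=\tfrac12T_N^*\log L\cdot\big(\alpha-1/\alpha+o(1)\big).
$$

For $L=1$ and $t\sim\alpha T_N^*$ we have $t\varepsilon_t=(\log N)^{2-2/\alpha+o(1)}$. Let $T\sim\alpha T_N^*$. If $\alpha<1$, use $\Psi\le T\varepsilon_T$. If $\alpha>1$, use a term $t\sim\alpha'T_N^*$ with $1<\alpha'<\alpha$.

For $L<1$, Lemma 2.5 gives $\Psi\le CT\psi_N$, and $\Psi\ge cT\psi_N$ when $T\ge2\tau$. Since $\tau\psi_N\to0$, the claim follows. ∎

**Remark 2.8.** Suppose that the support does not depend on $x$, as for i.i.d. returns, and take $L=0$ in Definition 2.3. By convexity, each observation falls within $2\theta$ of a given point of the support with conditional probability at least $\gamma\theta^d$, for $\theta\le1$. So $\mathbb E\Delta\le CN^{-1/d}$, and (2.1) and (2.2) bound the risk by $CTN^{-1/d}$. The loss in the exponent thus comes entirely from the state dependence of the supports.

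## 3. Lower bounds

### 3.1. Two markets which cannot be told apart

In this subsection $k\in(\rho,R)$ is arbitrary and constants may depend on it. Given $t\ge1$ and $\eta,\delta>0$, define $z_0=0$ and $z_{j+1}=\eta+Lz_j$. We require

$$
\max\{z_t+\eta/L,\ \delta\}\le\min\{k-\rho,\ R-k,\ \rho/4\}. \tag{3.1}
$$

Put $u=k+\delta/d-z_t$, so that $\rho\le u\le u+z_t\le R$. For real $z$ and $x$ let

$$
f(z)=\min\{(\eta+Lz)^+,z_t\},\qquad \ell_i(x)=\max\{|x|-u,\,-|x-x_0^i|\},\qquad \sigma_i=u+f\circ\ell_i .
$$

Let $K^1(x,\cdot)$ and $K^0(x,\cdot)$ be the uniform laws on

$$
\Gamma^1(x)=\prod_{i=1}^d[-\sigma_i(x^i),\sigma_i(x^i)]\qquad\text{and}\qquad
\Gamma^0(x)=\Gamma^1(x)\cap D,\quad D=\{y:\|y\|_1\le dk\}.
$$

Under $K^1$ the assets are independent ARCH(1) processes. Each $\sigma_i$ is $L$-Lipschitz, and clipping the coordinates of a point of $D$ to a symmetric box keeps it in $D$. Hence both kernels belong to $\mathcal K_L$.

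We have $\ell_i(x_0^i)=0$, and $\ell_i(x)=|x|-u$ for $|x|\ge u$. Therefore, with independent fair signs $\zeta_s$, the cascade

$$
Y_s=\zeta_s\,(u+z_{s\wedge t})\,\mathbf 1,\qquad s\ge1, \tag{3.2}
$$

is a martingale difference sequence which is feasible for $K^1$ from $x_0$. From time $t$ onwards it lies outside $D$. The next lemma says that the data are nevertheless unlikely to leave $D$.

**Lemma 3.1.** *There is a constant $a>0$ with the following property. Suppose that one of these conditions holds:*

1. *$L>1$ and $\varepsilon_t\le1$;*
2. *$L<1$, $N\ge N_0$ and $t\le\tau$;*
3. *$L=1$ and $\Psi(N,t)\le1$.*

*Put $\delta=a\varepsilon_t$. Put $\eta=\delta L^{1-t}$ if $L\ne1$, and $\eta=a(\varepsilon_t-\varepsilon_{t-1})$ if $L=1$. Then (3.1) holds, and the laws of $X_{1:N}$ under $K^0$ and $K^1$ are at total variation distance at most $1/2$.*

*Proof of (2.4).* We find two kernels whose sample laws are at distance at most $1/2$ and for which

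$$
\pi_T^{K^0}(g^*_T)=0,\qquad \pi_T^{K^1}(g^*_T)\ge c\,(1\wedge\Psi(N,T)). \tag{3.3}
$$

For any estimator, the sum of the two risks is at least the price difference times one minus the total variation distance. So this proves (2.4).

A pair which is indistinguishable for a larger sample is also indistinguishable for a smaller one. Moreover, $\Psi(N+1,T)\ge\Psi(N,T)/2$, and $\Psi(N,T)\to0$ as $N\to\infty$. Replacing $N$ by the least $N'\ge N\vee N_0$ with $\Psi(N',T)\le1$, we may therefore assume $N\ge N_0$ and $\Psi(N,T)\le1$.

Choose $t$ to maximise $(T+1-t)\varepsilon_t$ over $1\le t\le T$ if $L\ge1$, and over $1\le t\le T\wedge\tau$ if $L<1$. The maximum is at least $c\Psi(N,T)$, by Lemma 2.5 in the latter case. Lemma 3.1 applies. Under $K^0$ the claim pays nothing. Under $K^1$, (2.1) and (3.2) bound its price below by $1\wedge(T+1-t)\delta/d$. ∎

**Remark 3.2.** For both kernels, $\Gamma(x')\subseteq(1+L|x-x'|/\rho)\,\Gamma(x)$. They are therefore Lipschitz in total variation, and hence in Wasserstein distance, uniformly in $N$ and $T$. So the lower bound persists under the kernel regularity assumed in [1].

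### 3.2. Call options

For a fixed horizon, the slow rate is not caused by an exotic payoff.

**Proposition 3.3.** *Let $d=1$, fix $T\ge1$ and a strike $(1-R)^T<\bar s<(1+R)^T$, and let*

$$
g(y_{1:T})=\Big(\prod_{s=1}^T(1+y_s)-\bar s\Big)^+ .
$$

*For every $L>0$, the minimax risk for $\pi_T^K(g)$ over $\mathcal K_L$ is of exact order $N^{-1/(T+1)}$, with constants which also depend on $T$ and $\bar s$.*

### 3.3. Financial robustness

By [9, Proposition 2.9], no consistent estimator is an upper confidence bound for the price uniformly over all laws. On $\mathcal K_L$ such bounds exist, and Theorem 2.6 identifies the necessary safety margin.

**Corollary 3.4.** *Let $K\in\mathcal K_L$, $g\in\mathcal G_T$ and $\beta\in(0,1)$. Then $\hat\pi_{N,T}(g)+C\Psi(N,T)/\beta$ is at least $\pi_T^K(g)$ with probability at least $1-\beta$. Almost surely it exceeds $\pi_T^K(g)$ by at most $C\Psi(N,T)/\beta$.*

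*Conversely, suppose that $\tilde\pi\ge\pi_T^K(g_T^*)$ with probability at least $3/4$ for every $K\in\mathcal K_L$. Then for some $K\in\mathcal K_L$ the true price is zero, while $\tilde\pi\ge c\,(1\wedge\Psi(N,T))$ with probability at least $1/4$.*

*Proof.* The first part follows from Lemma 2.4, (2.3) and Markov's inequality. For the second, take the pair in (3.3). The event $\{\tilde\pi\ge\pi_T^{K^1}(g^*_T)\}$ has probability at least $3/4-1/2$ under $K^0$. ∎

## 4. The one-period plugin estimator

For Markov returns, [9, Theorem 2.1] concerns the one-period price $\pi^{\mathbb P}(g)$ under the invariant law. It proves consistency of

$$
\hat\pi_N(g)=\inf_{H\in\mathbb R^d}\max_{i\le N}\,[g(X_i)-HX_i].
$$

The support of $\mathbb P$ contains the endpoints of cascades of every length, so the same lemmas settle this problem too.

**Theorem 4.1.** *If $L<1$, then for all $N\ge2$,*

$$
c\,\psi_N\le\inf_{\tilde\pi}\sup_{K\in\mathcal K_L}\mathbb E_K|\tilde\pi-\pi^{\mathbb P}(g_1^*)|\le\sup_{g\in\mathcal G_1}\sup_{K\in\mathcal K_L}\mathbb E_K\big|\hat\pi_N(g)^+-\pi^{\mathbb P}(g)\big|\le C\psi_N,
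$$

*where $\psi_N\asymp\sqrt{\log N}\,\exp\big(-\sqrt{2\log(1/L)\log N/d}\,\big)$. If $L\ge1$, the minimax risk for $\pi^{\mathbb P}(g_1^*)$ is at least $c$ for every $N$.*

Thus, on $\mathcal K_L$, no estimator improves the order of the plugin estimator's worst-case risk, and none achieves a polynomial rate.

## Appendix A. Additional results and proofs

### A.1. Additional results and proofs for Section 2

*Proof of Lemma 2.2.* Suppose the claims about $v_t$ hold. Taking $H=0$ gives $v_{t-1}\le1$, and taking $y=0$ gives $v_{t-1}\ge0$. If $\|H\|_1>M$, then $y=-\rho\operatorname{sign}H$ makes the bracket exceed $1$, so such $H$ can be discarded. For the remaining $H$ the bracket is $w_t$-Lipschitz in $y$. By Assumption 2.1(3), $v_{t-1}$ is then Lipschitz in $y_{t-1}$ with constant $1+Lw_t=w_{t-1}-M$. The other Lipschitz bounds are inherited.

Borel minimisers form a superhedge from $v_0$. Conversely, suppose that the wealth of a strategy at time $t$ dominates $v_t$ almost surely. For almost every history up to time $t-1$, this inequality extends by continuity to all $y_t\in\Gamma(y_{t-1})$. So the wealth at time $t-1$ dominates $v_{t-1}$. This proves $\pi^K_T(g)=v_0$.

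Finally, $v_{t-1}(y_{1:t-1})$ is the value at $0$ of the concave envelope of $v_t(y_{1:t-1},\cdot)$ on $\Gamma(y_{t-1})$. By Carathéodory's theorem, it is the largest integral of this function against a finitely supported centred law on $\Gamma(y_{t-1})$. Concatenating these laws gives (2.1). ∎

*Proof of Lemma 2.5.* With $m=t+1$ we have

$$
b_t=L^{\,m_*-1/2+(m_*-m)^2/(2m)},\qquad \psi_N\le L^\tau\le\psi_N/L .
$$

For large $N$ we have $1\le\tau\le m_*-1$. The first identity shows that $b_t$ increases for $m\le m_*$. For $t\le\tau$ it gives $b_t\le L^{-1/2}\psi_N/m_*\le L^{t-1/2}/m_*$, and so $\varepsilon_t\le L^{t-1/2}$.

If $m\le2m_*$, then $\varepsilon_t\le2L^{-1/2}\psi_N$. If $m>2m_*$, then $\varepsilon_t\le L^{m_*-1/2}\,mL^{m/8}\le C\psi_N$. At $m=\tau+1$ we have $m/m_*\to1$ and $(m_*-m)^2/m\to0$, so $\varepsilon_\tau\asymp\psi_N$. ∎

The sequence $\varepsilon_t$ is log-concave for every $L$. We use this through the following observation.

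**Lemma A.1.** *If $c_1,\dots,c_T$ is positive, non-decreasing and log-concave, then $\sum_tc_t\le4\max_t(T+1-t)c_t$.*

*Proof.* Let $j$ be the number of terms which are at least $c_T/2$. By log-concavity, $c_{t-j}\le c_t/2$ whenever $j<t\le T$. Hence $\sum_tc_t\le2jc_T\le4jc_{T+1-j}$. ∎

The key step is to approximate a feasible path by one which the data can imitate. Let $y_{0:t}$ be feasible, $t\ge1$, and let $\theta_0,\dots,\theta_t\in(0,1]$. Let $U_0,U_1,\dots$ be i.i.d. uniform on $B_\rho$ and independent of the data. Define the *shadow* of the path by

$$
Z_s=(1-\theta_s)p_s+\theta_sU_s .
$$

Here $p_0$ is a nearest point to $y_0$ in $B_\rho$ and, for $s\ge1$, $p_s$ is a Borel choice of nearest point to $y_s$ in $\Gamma(Z_{s-1})$. Put

$$
e_s=L^s\operatorname{dist}(y_0,B_\rho)+2\sum_{j=0}^sL^{s-j}\theta_j,\qquad
\nu=\Big\lfloor\frac N{t+1}\Big\rfloor\prod_{s=0}^t(\gamma\theta_s^d).
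$$

**Lemma A.2.** *We have $|Z_s-y_s|\le e_s$ for all $s\le t$. If $\nu\ge1$, then*

$$
\mathbb E\big[\Delta(y_{t-1},y_t)^2\big]\le Ce_t^2,\qquad
\mathbb E\,\Delta(Z_{t-1},Z_t)\le Ce_t\,\nu^{-1/(2d+2)}.
$$

*Proof.* The first claim follows from $|p_s-y_s|\le L|Z_{s-1}-y_{s-1}|$ and $|Z_s-p_s|\le2\theta_s$.

Given $Z_{0:s-1}$, the point $Z_s$ is uniform on a cube of volume $(2\rho\theta_s)^d$. By convexity this cube lies in $\Gamma(Z_{s-1})$. So the conditional law of $Z_s$ is at most $K(Z_{s-1},\cdot)/(\gamma\theta_s^d)$. Likewise, the law of $Z_0$ is at most $K(x,\cdot)/(\gamma\theta_0^d)$ for every $x$.

Consequently, whatever the past, the law of $t+1$ consecutive observations dominates $\prod_s(\gamma\theta_s^d)$ times the law of $Z_{0:t}$. Splitting the sample into blocks of this length gives, for Borel $S\subseteq E^2$,

$$
\Pr\big(\text{no pair }(X_i,X_{i+1})\text{ lies in }S\big)\le\exp\big(-\nu\Pr((Z_{t-1},Z_t)\in S)\big). \tag{A.1}
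$$

Apply (A.1) with $\theta_t$ replaced by $\theta\in[\theta_t,1]$, and note that $Le_{t-1}\le e_t$. This gives

$$
\Pr\big(\Delta(y_{t-1},y_t)>2e_t+2(1+L)\theta\big)\le e^{-\nu(\theta/\theta_t)^d}\le e^{-\theta/\theta_t}.
$$

For $\theta>1$ the left side is zero. Integrating, and using $\theta_t\le e_t$, proves the second-moment bound.

The pair $(Z_{t-1},Z_t)$ lies in $(y_{t-1}+B_{e_{t-1}})\times(y_t+B_{e_t})$. Divide each side of this box into $m$ equal parts, and let $q_j$ be the probability that the pair falls in the $j$-th of the $m^{2d}$ cells. If its cell contains an observed pair, then $\Delta(Z_{t-1},Z_t)\le4e_t/m$. By (A.1), this fails with probability at most

$$
\sum_jq_je^{-\nu q_j}\le m^{2d}/\nu .
$$

In any case $\Delta(Z_{t-1},Z_t)\le\Delta(y_{t-1},y_t)+2e_t$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\Delta(Z_{t-1},Z_t)\le Ce_t\big(m^{-1}+m^d\nu^{-1/2}\big).
$$

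Take $m=\lceil\nu^{1/(2d+2)}\rceil$. ∎

We always use the weights

$$
\theta_s=A\,b_tL^{s-t},\quad 0\le s\le t,\qquad\text{where }\gamma A^d=2^{2d+4}. \tag{A.2}
$$

Suppose that they are at most $1$ and that $N\ge t+1$. Since $\prod_s\theta_s=A^{t+1}N^{-1/d}$, we have

$$
\nu\ge\frac{2^{(2d+4)(t+1)}}{2(t+1)}\ge(t+1)^{2d+2},\qquad
e_s\le L^s\operatorname{dist}(y_0,B_\rho)+2A\varepsilon_tL^{s-t}. \tag{A.3}
$$

Passing to an initial segment of the path, with the same weights, only increases $\nu$. So if $y_0\in B_\rho$, Lemma A.2 gives

$$
|Z_s-y_s|\le2A\varepsilon_tL^{s-t}\quad(0\le s\le t),\qquad
\mathbb E\Delta(Z_{s-1},Z_s)\le Cb_tL^{s-t}\quad(1\le s\le t). \tag{A.4}
$$

The second bound is smaller than the first by a factor of order $t+1$. This gain makes the final estimate uniform in the horizon.

*Proof of (2.3).* The error is at most $1$. So we may assume $N\ge N_0$ and $\Psi(N,T)\le1/A$.

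Let $Y$ attain (2.1), independently of the data and of $U=(U_s)$. Let $Z_0=x_0$, and let $Z_s\in E$ be any Borel function of $(Y_{1:s},U)$. Then $\mathbb E[\hat H_s(Z_{1:s-1})Y_s]=0$. Evaluating (2.2) along $Z$ and taking expectations gives

$$
\mathbb E\big[\pi_T^K(g)-\hat\pi_{N,T}(g)\big]\le\sum_{s=1}^T\Big((1+M)\,\mathbb E|Z_s-Y_s|+w_s\,\mathbb E\Delta(Z_{s-1},Z_s)\Big). \tag{A.5}
$$

By Lemma 2.4 the left side is the risk.

If $L\ge1$ and $t\le T$, then $\varepsilon_t\le1/A$. This implies that the weights (A.2) are at most $1$ and that $N\ge t+1$. So (A.4) is available conditionally on $Y$.

*Case $L>1$.* Let $Z$ be the shadow of $Y_{0:T}$, with its initial point reset to $x_0$. The reset changes $\Delta(Z_0,Z_1)$ by at most $2A\varepsilon_TL^{1-T}$. Since $w_s\le CL^{T-s}$, (A.4) bounds the right side of (A.5) by

$$
C\Big(\varepsilon_T\sum_{s=1}^TL^{s-T}+\varepsilon_T+Tb_T\Big)\le C\varepsilon_T\le C\Psi(N,T).
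$$

*Case $L=1$.* Let $t_1<\dots<t_I=T$ be the positive integers of the form $T+1-2^j$, $j\ge0$, and put $t_0=0$. Let $Z^{(i)}$ be the shadow of $Y_{0:t_i}$. Set $Z_s=Z_s^{(i)}$ for $t_{i-1}<s\le t_i$.

On this block we have $w_s\le C(T-t_{i-1})$ and $|Z_s-Y_s|\le2A\varepsilon_{t_i}$. By (A.4), the terms $\mathbb E\Delta(Z^{(i)}_{s-1},Z^{(i)}_s)$ sum to at most $Ct_ib_{t_i}\le C\varepsilon_{t_i}$. At the junction, $|Z_{t_{i-1}}-Z^{(i)}_{t_{i-1}}|\le4A\varepsilon_{t_i}$, because $\varepsilon_t$ increases. So the block contributes at most $C(T-t_{i-1})\varepsilon_{t_i}$ to (A.5).

If $t_i=T+1-2^j$, then $T-t_{i-1}\le2^{j+1}$. Monotonicity and Lemma A.1 bound the total by

$$
C\sum_{j:\,2^j\le T}2^j\varepsilon_{T+1-2^j}\le C\sum_{t=1}^T\varepsilon_t\le C\Psi(N,T).
$$

*Case $L<1$.* By Lemma 2.5, after increasing $N_0$, the weights (A.2) are at most $1$ and $N\ge t+1$ for every $t\le\tau$. Consider a feasible path $y_{0:s}$, $s\ge1$, such that $y_0\in B_\rho$ or $s\ge\tau$. Apply the second-moment bound of Lemma A.2 to its last $(s\wedge\tau)+1$ points. The distance term in (A.3) is either zero or at most $L^\tau\le C\varepsilon_\tau$. Hence

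$$
\mathbb E\Delta(y_{s-1},y_s)\le C\varepsilon_{s\wedge\tau}. \tag{A.6}
$$

Take $Z=Y$ in (A.5) and note that $w_s\le C$. The risk is then at most $C\sum_{s=1}^T\varepsilon_{s\wedge\tau}$. The summands are non-decreasing and log-concave, so Lemma A.1 bounds this by $C\Psi(N,T)$. ∎

### A.2. Additional results and proofs for Section 3

*Proof of Lemma 3.1.*

*Step 1: the constraint (3.1).* If $L\ne1$, then $z_t-\delta=z_{t-1}$ and $z_t+\eta/L=\delta\sum_{j=0}^tL^{-j}$. This is at most $Ca$, by $\varepsilon_t\le1$ if $L>1$ and by Lemma 2.5 if $L<1$.

Let $L=1$, and put $m=t+1$ and $x=\log N/(dm)$. The function $s\mapsto sN^{-1/(ds)}$ is convex, so $\varepsilon_t-\varepsilon_{t-1}\le(1+x)e^{-x}$. The term of $\Psi(N,t)$ with index $\lceil2m/3\rceil-1$ shows that

$$
1\ge\Psi(N,t)\ge\tfrac29m^2e^{-3x/2},\qquad\text{so}\qquad m\le3e^{3x/4}.
$$

Hence $z_t+\eta=m\eta\le3a(1+x)e^{-x/4}\le Ca$. Also $\delta\le a$. So (3.1) holds in all cases when $a$ is small.

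*Step 2: excursions of one asset.* Consider the two-sided stationary chain with kernel $K^1$, and fix a coordinate $i$. Put

$$
\lambda_n=\ell_i(X_n^i),\qquad \xi_n=f(\lambda_{n-1})-\lambda_n .
$$

Since $\lambda_n\le(|X_n^i|-u)^+\le f(\lambda_{n-1})$, we have $\xi_n\ge0$ and $\lambda_n\le z_t$. The function $\ell_i$ is piecewise linear with slopes $\pm1$ and is at most four-to-one. So, given the past, $\lambda_n$ and $\xi_n$ have densities bounded by $2/\rho$. This has two consequences. First, by (3.1),

$$
\Pr(\lambda_n>-\eta/L\mid\text{past})\le1/2. \tag{A.7}
$$

Second, by the formula for the volume of a simplex, for $j\ge0$ and $h>0$,

$$
\Pr\Big(\sum_{l=0}^jL^l\xi_{n-l}\le h\Big)\le\frac{(2h/\rho)^{j+1}}{(j+1)!\,L^{j(j+1)/2}}\le\Big(\frac{2e\,h}{\rho\,\varepsilon_j}\Big)^{j+1}N^{-1/d}. \tag{A.8}
$$

Let $J$ be the least $j\ge0$ with $\lambda_{-j-1}\le-\eta/L$. It is almost surely finite by (A.7). We have $\lambda_{-J}=-\xi_{-J}$, and $\lambda_n\le\eta+L\lambda_{n-1}-\xi_n$ for $-J<n\le0$. Thus

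$$
\lambda_0\le z_J-\sum_{l=0}^JL^l\xi_{-l}.
$$

On the event $G=\{\lambda_0>z_t-\delta\}$, therefore,

$$
\sum_{l=0}^JL^l\xi_{-l}<z_J-z_t+\delta. \tag{A.9}
$$

We claim that $\Pr(G)\le\frac\gamma2N^{-1/d}$ when $a$ is small.

If $L<1$, then (A.9) forces $J\ge t$, and its right side is $z_J-z_{t-1}\le\delta/(1-L)$. Keep the terms $l\le t$ and apply (A.8) with $j=t$. This gives $\Pr(G)\le(Ca)^{t+1}N^{-1/d}$.

If $L>1$, then again $J\ge t$, and the right side of (A.9) is at most $\eta L^J/(L-1)$. On $G\cap\{J=j\}$, keep the terms $j-t\le l\le j$ and divide by $L^{j-t}$ to obtain

$$
\sum_{l=0}^tL^l\xi_{t-j-l}\le\frac{L\delta}{L-1}.
$$

This event is determined at time $t-j$. In addition, $\lambda_n>-\eta/L$ for $t-j<n\le0$. By (A.7) and (A.8),

$$
\Pr(G)\le\sum_{j\ge t}2^{t-j}(Ca)^{t+1}N^{-1/d}=2(Ca)^{t+1}N^{-1/d}.
$$

If $L=1$, convexity of the sequence $\varepsilon_j$ gives, for every $j\ge0$,

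$$
z_j-z_t+\delta=a\big[\varepsilon_t+(j-t)(\varepsilon_t-\varepsilon_{t-1})\big]\le a\varepsilon_j .
$$

Summing (A.8) over the possible values of $J$ gives $\Pr(G)\le\sum_{j\ge0}(Ca)^{j+1}N^{-1/d}$. This proves the claim in all three cases.

*Step 3: total variation.* Let $\mathbb P_0$ and $\mathbb P_1$ be the two invariant laws. Under $K^1$ every coordinate has modulus at most $u+z_t=k+\delta/d$. If $X_0\notin D$, then

$$
\sum_{i=1}^d\big(u+z_t-|X_0^i|\big)<\delta,
$$

so $G$ occurs for every coordinate. The coordinates are independent, and hence $\mathbb P_1(D^c)\le\gamma/(2N)$.

The law $K^0(x,\cdot)$ is $K^1(x,\cdot)$ conditioned on $D$. Their total variation distance is $K^1(x,D^c)$, whose $\mathbb P_1$-average is $\mathbb P_1(D^c)$. By Doeblin's condition,

$$
\|\mathbb P_1-\mathbb P_0\|_{TV}\le\mathbb P_1(D^c)+(1-\gamma)\|\mathbb P_1-\mathbb P_0\|_{TV}.
$$

Now replace the $N-1$ transitions one at a time, starting from the last, and then replace the initial law. The distance between the sample laws is at most

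$$
(N-1+1/\gamma)\,\mathbb P_1(D^c)\le N\,\mathbb P_1(D^c)/\gamma, \tag{A.10}
$$

which is at most $1/2$. ∎

*Proof of Proposition 3.3.* A positive multiple of $g$ lies in $\mathcal G_T$, so (2.3) gives the upper bound. For the lower bound we may assume $L<1$, since $\mathcal K_L$ increases with $L$. We may also assume that $N$ is large, since the minimax risk is non-increasing in $N$.

Choose $k\in(\rho,R)$ such that $(1-k)^T<\bar s<(1+k)^T$ and $\bar s$ is none of the numbers $(1+k)^j(1-k)^{T-j}$. All but finitely many $k$ close to $R$ have this property. Then

$$
S(1-k)<\bar s<S(1+k) \tag{A.11}
$$

for some product $S$ of $T-1$ factors $1\pm k$.

Apply Lemma 3.1 with $t=T$, and put $h_s=u+z_s$. Then $h_T=k+\delta$, and every $h_s$ tends to $k$ as $N\to\infty$. Along a feasible path from $x_0$ we have $\ell_1(y_s)\le f(\ell_1(y_{s-1}))$. By induction, $\ell_1(y_s)\le z_s$ and $|y_s|\le h_s$. Under $K^0$ we also have $|y_T|\le k$. Define

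$$
\Phi(h)=\mathbb E\,g(h_1\zeta_1,\dots,h_{T-1}\zeta_{T-1},h\zeta_T).
$$

By (2.1) and (3.2), $\pi_T^{K^1}(g)\ge\Phi(k+\delta)$.

The claim is convex in each argument separately. Given a process in (2.1) for $K^0$, replace $Y_T$ by $k\zeta_T$, then $Y_{T-1}$ by $h_{T-1}\zeta_{T-1}$, and so on. No step decreases the expectation, so $\pi_T^{K^0}(g)\le\Phi(k)$.

For each choice of $\zeta_{1:T-1}$, the contribution to $\Phi(h)$ is non-decreasing in $h\ge0$. For the choice corresponding to (A.11) and large $N$, it has slope at least $2^{-T}(1-R)^{T-1}$ on $[k,k+\delta]$. So the two prices differ by at least $c\delta\ge cN^{-1/(T+1)}$, and the two-point bound concludes the proof. ∎

### A.3. Additional results and proofs for Section 4

*Proof of Theorem 4.1.* We first note that

$$
\operatorname{supp}\mathbb P=\bigcup_{x\in\operatorname{supp}\mathbb P}\Gamma(x). \tag{A.12}
$$

The right side is compact and has full measure, which gives "$\subseteq$". Conversely, an open set which meets $\Gamma(x)$ also meets $\Gamma(x')$ for all $x'$ near $x$. If $x\in\operatorname{supp}\mathbb P$, it therefore has positive $\mathbb P$-measure.

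Let $L<1$. It suffices to treat $N\ge N_0$. By (A.12), every $y\in\operatorname{supp}\mathbb P$ is the endpoint of a feasible path with $\tau$ steps. So (A.6) gives $\mathbb E\min_i|X_i-y|\le C\psi_N$.

Except on an event of probability at most $2^de^{-cN}\le C\psi_N$, each of the $2^d$ cubes $\prod_i(\pm[\rho/2,\rho])$ contains an observation. In that case, arguing as in Lemma 2.2, the infimum defining $\hat\pi_N(g)$ is attained at some $H$ with $\|H\|_1\le2/\rho$. Therefore

$$
\hat\pi_N(g)\ge g(y)-Hy-(1+2/\rho)\min_i|X_i-y|,\qquad y\in E.
$$

Integrate this against a finitely supported centred law on $\operatorname{supp}\mathbb P$ which attains $\pi^{\mathbb P}(g)$. Since $0\le\hat\pi_N(g)^+\le\pi^{\mathbb P}(g)\le1$, the upper bound follows.

For the lower bound, apply Lemma 3.1 with $t=\tau$. The law $\mathbb P_0$ is carried by $D$, so $\pi^{\mathbb P_0}(g_1^*)=0$. By (3.2) and (A.12), both points $\pm(k+\delta/d)\mathbf 1$ belong to $\operatorname{supp}\mathbb P_1$. Thus $\pi^{\mathbb P_1}(g_1^*)\ge\delta/d\ge c\psi_N$, and the two-point bound applies.

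Finally let $L\ge1$. Define $K^1$ and $K^0$ as in Section 3.1, but with

$$
\sigma_i(x)=\min\{R,\max\{\rho,|x|+\eta\}\}.
$$

Both kernels lie in $\mathcal K_L$. By (A.12), $\operatorname{supp}\mathbb P_1=E$, so the two prices of $g_1^*$ are $0$ and $R-k$.

A coordinate can exceed $k$ in modulus only if its previous $\lfloor(k-\rho)/\eta\rfloor$ values all exceed $\rho$ in modulus. Each of them does so with conditional probability at most $1-\rho/R$. Hence $\mathbb P_1(D^c)\to0$ as $\eta\to0$. For any $N$, (A.10) then makes the distance between the sample laws at most $1/2$ when $\eta$ is small. So the minimax risk is at least $(R-k)/4$. ∎
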